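# How Far Can MultiGuard Be Improved? Sharp Limits for Multi-label Certification from Label Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

MultiGuard certifies how many ground truth labels remain among the $k$ predictions of a Gaussian-smoothed classifier under an $\ell_2$-bounded attack. Its base classifier outputs $k'$ labels, and its certificate uses only the probability of each label. We determine how much better any certificate based on these probabilities can be, when they are known exactly and ties are broken against the defender. First, with $k$ ground truth labels, MultiGuard overestimates the number of lost labels by a factor of at most $k'$, up to rounding, and this factor is attained. Second, the largest possible gain in certified radius is a factor $\sqrt{\pi\ln k'}+o(1)$ as $k'\to\infty$. We determine its square to within an absolute additive constant for every $k'$. Third, the same radius gap remains if MultiGuard's Neyman–Pearson argument is applied to all weighted sums of labels. For $k'=1$, MultiGuard is exactly optimal.

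## 1 Introduction

Randomized smoothing turns the output probabilities of a classifier under noise into a robustness guarantee. In multi-class classification, the guarantees for Gaussian noise come with converses. Cohen et al. [1] proved that their top-1 radius cannot be enlarged without more information about the classifier. Jia et al. [2] did the same for one label in a top-$k$ prediction.

Jia, Qu and Gong [3] extended these guarantees to multi-label classification. Their defense, MultiGuard, lets the base classifier output $k'$ labels and certifies an *intersection size* between the ground truth and the smoothed prediction. They give no converse. A converse is harder here because the regions assigned to different labels must overlap, with every point covered by exactly $k'$ distinct labels.

**Our work:** We compare MultiGuard with the optimal certificate computed from the same exact label probabilities, in the setting of Section 3.1.

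Suppose there are $k$ ground truth labels and MultiGuard leaves $\ell$ of them uncertified. We construct a base classifier with the same label probabilities that loses at least $\lfloor \ell/k'\rfloor$ labels. This is best possible whenever $k'\le\ell\le k-k'+1$.

Next, fix the intersection size, and let $\rho(k')$ be the worst ratio between the optimal radius and MultiGuard's radius. We prove that, as $k'\to\infty$,
$$\rho(k')^2=\pi\ln k'-\tfrac{\pi}{2}\ln\ln k'+O(1).$$
A large ratio requires a label that is predicted almost with certainty. Such a label occupies an output slot that MultiGuard still treats as available to the attacker.

The examples are simple. The main work is to show that no probability vector is essentially worse, which requires turning every failure of MultiGuard's test into a classifier and an attack.

Our contributions are:

- A sharp bound on the possible gain in certified intersection size.
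- A bound on the possible gain in certified radius that is sharp up to an additive $o(1)$.
- A proof that reweighting MultiGuard's Neyman–Pearson argument does not remove the radius gap.

## 2 Background and Related Work

**Tight certificates:** The closest earlier result is Theorem 2 of [2]. It proves tightness for $k'=1$ and one ground truth label by constructing disjoint regions. Our Theorem 1 covers any $k'$ and any number of ground truth labels. An almost tight $\ell_0$ analogue of [2] appears in [4].

**Multi-label certificates:** Certified intersection sizes have since been used for recommender systems [5] and image watermarks [6]. PatchDEMUX [7] certifies multi-label classifiers against patches. We know of no published bound on how far MultiGuard is from optimal when $k'>1$.

**Certificates with more information:** Derivatives of the smoothed classifier [8] or several noise distributions [9] can give stronger guarantees. Our limits do not apply to such methods, or to methods that use joint probabilities of labels.

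**Tools:** We use systematic sampling [10], known in scheduling as the wrap-around rule [11]. We also use pairwise transfers in the style of majorization [12], and Blackwell's comparison theorem [13] in the way it is used for Gaussian differential privacy [14]. The constant $\pi$ enters when we convert a log odds ratio into a Gaussian distance. The sharp worst-case form of this conversion appears in [15]. We need a version that also tracks where the two probabilities lie.

## 3 Our Limits on Improving MultiGuard

### 3.1 Defining the Optimal Certificate

**Instances:** We write $m=k'$ and measure radii in units of the noise level $\sigma$. A base classifier $f$ is a measurable map from a Euclidean space of dimension at least two to the $m$-subsets of $\{1,\dots,c\}$. For an input $\mathbf x$, a perturbation $\delta$ and noise $\epsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$, let
$$p_i=\Pr(i\in f(\mathbf x+\epsilon)),\qquad q_i=\Pr(i\in f(\mathbf x+\delta+\epsilon)).$$
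Both vectors lie in $\Delta=\{y\in[0,1]^c:\sum_i y_i=m\}$. We write $p(S)=\sum_{i\in S}p_i$. The smoothed prediction at $\mathbf x+\delta$ consists of the $k$ labels with the largest $q_i$.

An *instance* consists of $p\in\Delta$, the integer $k$, and a set $L$ of $d$ true labels. We assume $c\ge d+k$, so that the test below is always defined.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and put
$$T_r(t)=\Phi(\Phi^{-1}(t)+r),\qquad I(t)=\varphi(\Phi^{-1}(t)),\qquad h(t)=I(t)/t.$$
The function $h$ is strictly decreasing. The Gaussian tail expansion gives $h(t)^2=2\ln\frac1t-\ln\ln\frac1t+O(1)$ as $t\to0$.

**MultiGuard's certificate:** Fix $1\le e\le\min\{d,k\}$. Let $U$ be the $d-e+1$ least probable true labels, and $V$ the $k-e+1$ most probable false labels. Let $A_u$ be the sum of the $u$ largest probabilities in $U$, and $B_v$ the sum of the $v$ smallest in $V$. Theorem 1 of [3] certifies $e$ labels at radius $r$ if
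$$\max\Big\{T_{-r}(A_1),\ \max_{1\le u\le|U|}\tfrac mu T_{-r}\big(\tfrac{A_u}m\big)\Big\}>\min\Big\{T_r(B_1),\ \min_{1\le v\le|V|}\tfrac mvT_r\big(\tfrac{B_v}m\big)\Big\}.\tag{1}$$
Let $e_{\rm MG}(r)$ be the largest $e$ that passes, or $0$ if none does. Let $r_{\rm MG}(e)$ be the infimum of the radii $r\ge0$ at which $e$ fails.

**The optimal certificate:** Let $e^*(r)$ be the least number of true labels in the smoothed prediction. The minimum is over all base classifiers with label probabilities $p$, all $\|\delta\|_2\le\sigma r$, and all ways of breaking ties. Put $r^*(e)=\inf\{r\ge0:e^*(r)<e\}$. These are the best guarantees that follow from $p$. In particular, $e_{\rm MG}\le e^*$ and $r_{\rm MG}\le r^*$.

### 3.2 Bounding the Gain in Certified Intersection Size

**Derivation sketch:** When (1) fails, we keep every $m$th label of $U$ and of $V$, in order of probability. These labels can be attacked using a single output slot. For the matching example, we fill $m-1$ slots with labels of probability one, so that only one slot is available.

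**Theorem 1 (Intersection Size).** *Let $K=\max\{d,k\}$. For every instance and every $r\ge0$,*
$$\left\lfloor\frac{K-e_{\rm MG}(r)}{k'}\right\rfloor\le K-e^*(r)\le K-e_{\rm MG}(r).$$
*For every integer $\ell$ with $k'\le\ell\le k-k'+1$, there are an instance with $d=k$ and a radius $r$ such that $k-e_{\rm MG}(r)=\ell$ and $k-e^*(r)=\lfloor\ell/k'\rfloor$.*

*Proof.* See Appendix B. ∎

The theorem has two consequences:

- For $k'=1$, MultiGuard is optimal on every instance, for all $d$ and $k$.
- For fixed $k'$ and $d=k\to\infty$, the largest possible gain in certified precision, $(e^*-e_{\rm MG})/k$, tends to $1-1/k'$.

### 3.3 Bounding the Gain in Certified Radius

**Derivation sketch:** Now all of $V$ must catch up with all of $U$. We choose a level $\tau$ at which the excess probability in $U$ equals the deficit in $V$. Pairing equal amounts of excess and deficit turns the failure of (1) into bounds on odds ratios, and then into bounds on Gaussian distances.

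The resulting attack might assign the same label to several output slots. We prevent this by making the attack constant on slabs that each have probability at least $\tau$ under the perturbed input.

Let $\rho(k')$ be the supremum of $r^*(e)/r_{\rm MG}(e)$ over all instances with the given $k'$ and all $e$. Ratios are taken only when the denominator is positive and finite.

**Theorem 2 (Radius).**

*(a) Let $\gamma=1-\max_ip_i$ and $\nu=\max\{\frac1{2k'},\gamma\}$. For every instance and every $e$,*
$$r^*(e)\le r_{\rm MG}(e)\sqrt{\tfrac\pi2h(\nu)^2+44}.$$

*(b) For every $k'$,*
$$\tfrac\pi2h\big(\tfrac1{2k'}\big)^2\le\rho(k')^2\le\tfrac\pi2h\big(\tfrac1{2k'}\big)^2+44.\tag{2}$$
*Hence $\rho(k')=\sqrt{\pi\ln k'}+o(1)$ as $k'\to\infty$.*

*(c) Over all $k'$ and all instances with $\max_ip_i\le1-\gamma$, the supremum of $r^*/r_{\rm MG}$ is $(1+o(1))\sqrt{\pi\ln(1/\gamma)}$ as $\gamma\to0$.*

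*Proof.* See Appendix C. ∎

We note that:

- The bounds do not depend on $c$, $d$, $k$ or the input dimension.
- If the label probabilities are bounded away from one, MultiGuard's radius is optimal up to a constant factor, however large $k'$ is.
- The constant $44$ is not optimized, so (2) does not determine $\rho(k')$ for small $k'\ge2$.

### 3.4 Reweighting the Neyman–Pearson Argument

For every affine $\psi:\Delta\to[0,1]$, the Neyman–Pearson lemma gives
$$\psi(q)\ge T_{-r}(\psi(p)).\tag{3}$$
MultiGuard uses the functions $y_i$ and $y(S)/m$, together with one minus each. A natural strengthening is to use every $\psi$. Let $r_{\rm lin}(e)$ be the infimum of the radii at which some $q\in\Delta$ satisfies all the inequalities (3) and has a top-$k$ set with fewer than $e$ true labels. Then $r_{\rm MG}\le r_{\rm lin}\le r^*$.

**Theorem 3 (Weighted Sums).** *Both bounds in (2) remain true when $r_{\rm MG}$ is replaced by $r_{\rm lin}$ in the definition of $\rho(k')$.*

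*Proof.* See Appendix D. ∎

## 4 Evaluation

**Setup:** We evaluate the exact formulas of Lemma 4 at $k'=3$ and $k=10$, the values used in [3] for MS-COCO and NUS-WIDE. Two true labels have probability one. Eight more true labels share probability $0.9$ equally, and eight false labels share $0.1$ equally. This is a constructed instance, and we make no claim about how often trained networks resemble it.

**Results:** The radii, in units of $\sigma$, are as follows.

| Intersection size $e$ | 10 | 8 | 5 | 3 |
|---|---|---|---|---|
| MultiGuard | 0.514 | 0.514 | 0.602 | 0.655 |
| Optimal | 0.514 | 0.681 | 0.947 | 1.282 |

At perturbation size $2\sigma/3$, MultiGuard certifies two labels. The same probabilities guarantee eight.

## 5 Conclusion

With exact label probabilities, MultiGuard is optimal for $k'=1$. For larger $k'$, its worst-case loss is a factor $k'$ in lost labels (for $d=k$, up to rounding) and a factor $\sqrt{\pi\ln k'}+o(1)$ in radius. Two questions remain: 1) the exact value of $\rho(k')$ for small $k'$, and 2) the corresponding limits with a fixed number of noise samples.

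## A Preliminaries

Throughout, $Z$ is a standard Gaussian. For $r\ge0$, $T_r$ is concave and $T_{-r}$ is convex, and $T_r(1-t)=1-T_{-r}(t)$.

We use the Neyman–Pearson lemma in the following form [1]. If a $[0,1]$-valued function has mean $t$ at $\mathbf x+\epsilon$ and $\|\delta\|_2\le\sigma r$, then its mean at $\mathbf x+\delta+\epsilon$ lies in $[T_{-r}(t),T_r(t)]$.

**Failure of the test:** If (1) fails, then some $\theta\in[0,1]$ satisfies
$$T_{-r}(p_i)\le\theta\le T_r(p_j)\qquad(i\in U,\ j\in V),\tag{4}$$
$$T_{-r}(A_u/m)\le u\theta/m,\qquad T_r(B_v/m)\ge v\theta/m.\tag{5}$$
Put $A_0=B_0=0$ and interpolate linearly. By convexity and concavity, (5) then holds for all real $u\in[0,|U|]$ and $v\in[0,|V|]$.

**Successful attacks:** Suppose $U'\subseteq L$ and $V'\subseteq L^c$ satisfy $\max_{U'}q\le\min_{V'}q$. Break ties in favor of $V'$. The prediction then contains all of $V'$ or none of $U'$, so its number of true labels is at most
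$$\max\{k-|V'|,\ d-|U'|\}.\tag{6}$$

**Systematic sampling:** Given $y\in\Delta$ and an order of the labels, place half-open intervals of lengths $y_i$ consecutively on $[0,m)$. For $t\in[0,1)$, let $X(y,t)$ be the indicator vector of the labels whose intervals meet $t+\mathbb Z$. It has exactly $m$ ones, and its mean for uniform $t$ is $y$.

We say that $q$ is *realizable at radius $r$* if a measurable $F:\mathbb R\to\Delta$ has $\mathbb EF(Z)=p$ and $\mathbb EF(Z+r)=q$.

**Lemma 1.** *If $q$ is realizable at radius $r$, then $(p,q)$ arises from a deterministic base classifier and a perturbation of norm $\sigma r$.*

*Proof.* At $\mathbf x+\sigma\mathbf z$, output $X(F(z_1),\Phi(z_2))$. Perturb the first coordinate by $\sigma r$. ∎

**Ties:** A tie at a level in $(0,1)$ can be made strict at any larger radius $r'>r$. With $a=r/r'$, the function $\tilde F(z)=\mathbb EF(az+\sqrt{1-a^2}Z)$ realizes $q$ at radius $r'$. It is continuous, and $0<\tilde F_i<1$ whenever $0<p_i<1$. Let $\mathbf v$ be any zero-sum vector supported on these labels. Adding a small positive multiple of $z\mathbb 1[|z|\le1]\mathbf v$ preserves $p$ and moves $q$ in direction $\mathbf v$.

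## B Proof of Theorem 1

**Lemma 2.** *Let $F$ realize $q$ at radius $r$. Suppose labels $1,\dots,n$ satisfy $p_1\ge\dots\ge p_n$ and $q_1+\dots+q_s\le s\theta$ for all $s\le n$. By changing only these coordinates of $F$, we can realize a vector with $q_1,\dots,q_n\le\theta$. The same holds with all three inequalities reversed.*

*Proof.* Let $j$ be the first index with $q_j>\theta$. Some $i<j$ has $q_i<\theta$. Put $D=F_j-F_i$, with positive and negative parts $D_\pm$.

Since $\mathbb ED(Z)\le0<\mathbb ED(Z+r)$, the ratio $a=\mathbb ED_+(Z)/\mathbb ED_-(Z)$ lies in $(0,1]$. The function $H=D_+-aD_-$ satisfies
$$\mathbb EH(Z)=0,\qquad \mathbb EH(Z+r)\ge q_j-q_i.$$
For $t\in[0,1]$, both $F_i+tH$ and $F_j-tH$ lie between $F_i$ and $F_j$. Substituting them keeps $F$ in $\Delta$ and preserves $p$.

Choose $t$ to transfer $\min\{\theta-q_i,q_j-\theta\}$ from $q_j$ to $q_i$. All entries before $j$ remain at most $\theta$, and the partial sums from $j$ onward are unchanged. So the hypothesis persists. At least one more entry now equals $\theta$, so the process terminates.

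For the reversed statement, apply the same argument to $1-F$. ∎

**Lemma 3.** *Let $U',V'$ be disjoint sets of labels with $p(U')\le1$. Let $A'_s$ be the sum of the $s$ largest probabilities in $U'$, and $B'_s$ the sum of the $s$ smallest in $V'$. Suppose that, whenever these sums are defined,*
$$T_{-r}(A'_s)\le s\theta,\qquad T_r(\min\{1,B'_s\})\ge s\theta.$$
*Then some $q$ with $\max_{U'}q\le\theta\le\min_{V'}q$ is realizable at radius $r$.*

*Proof.* List $U'$ first and $V'$ last, each in decreasing order of probability. Take $F(z)=X(p,\Phi(z))$.

For $s\le|U'|$, the number of outputs among the first $s$ labels is $\mathbb 1[\Phi(z)<A'_s]$. Their perturbed probabilities therefore sum to $T_{-r}(A'_s)$. For $s\le|V'|$, the number of outputs among the last $s$ labels is at least $\mathbb 1[\Phi(z)\ge1-B'_s]$. Their perturbed probabilities sum to at least $T_r(\min\{1,B'_s\})$.

Now apply Lemma 2 to $U'$ and its reversed form to $V'$. ∎

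**The extremal family:** Fix an integer $N\ge1$ and $\alpha\in(1/2,1)$, and let $d=k=N+m-1$. Give $m-1$ true labels probability one and the other $N$ true labels probability $\alpha/N$. Give $N$ false labels probability $(1-\alpha)/N$ and all remaining labels probability zero. For $0<t\le1$, put
$$\beta(t)=\frac{\Phi^{-1}(t\alpha)-\Phi^{-1}(t(1-\alpha))}2=\frac12\int_{1-\alpha}^{\alpha}\frac{du}{u\,h(tu)}.\tag{7}$$
The integral shows that $\beta$ is strictly increasing.

**Lemma 4.** *In this family, let $e=k-j+1$ with $1\le j\le N$. Then (1) fails exactly when $r\ge\beta(\max\{1,j/m\}/N)$, and $e^*(r)<e$ exactly when $r\ge\beta(j/N)$. For $e<m$, (1) always holds.*

*Proof.* The terms on the left of (1) are $T_{-r}(w\alpha/N)/w$, for $w=1$ and $w=1/m,\dots,j/m$. They are nondecreasing in $w$ by convexity. The terms on the right are $T_r(w(1-\alpha)/N)/w$, which are nonincreasing in $w$. Both extremes occur at $w=\max\{1,j/m\}$, which gives the first claim.

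If $e^*(r)<e$, some attack produces $j$ true labels $U'$ and $j$ false labels $V'$ with $\max_{U'}q\le\min_{V'}q$. Labels of probability one are output almost everywhere, while false labels have $q_i<1$. So $U'$ contains no label of probability one. Almost everywhere, exactly one other label is output. The Neyman–Pearson lemma therefore gives
$$T_{-r}(j\alpha/N)\le q(U')\le q(V')\le T_r(j(1-\alpha)/N),$$
that is, $r\ge\beta(j/N)$. Conversely, at $r=\beta(j/N)$, Lemma 3 applies to $U,V$ with $\theta=T_{-r}(j\alpha/N)/j$, by convexity and concavity. Then (6) gives $e^*(r)<e$.

For $e<m$, the left side of (1) is at least one and the right side is below one. ∎

**Proof of Theorem 1.** The second inequality is MultiGuard's guarantee. For the first, put $e_0=e_{\rm MG}(r)$. If $e_0=\min\{d,k\}$, then $e^*(r)=e_0$ and we are done. Otherwise the test for $e_0+1$ fails, with $|U|=d-e_0$ and $|V|=k-e_0$.

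Sort $U$ by decreasing probability and $V$ by increasing probability. Let $U'$ and $V'$ consist of the labels in positions $m,2m,\dots$ of these lists. Each chosen label is the least probable in its block of $U$, or the most probable in its block of $V$. Hence
$$A'_s\le A_{ms}/m\le1,\qquad \min\{1,B'_s\}\ge B_{ms}/m.$$
By (5), Lemma 3 applies. Lemma 1 and (6) then give
$$e^*(r)\le\max\Big\{k-\Big\lfloor\frac{k-e_0}m\Big\rfloor,\ d-\Big\lfloor\frac{d-e_0}m\Big\rfloor\Big\}=K-\Big\lfloor\frac{K-e_0}m\Big\rfloor.$$
If $U'$ or $V'$ is empty, this bound holds trivially.

For sharpness, use Lemma 4 with $N=k-m+1$ and $r=\beta(\ell/(mN))$. The test for $k-j+1$ fails exactly when $j\le\ell$, and $j$ labels can be lost exactly when $j\le\ell/m$. ∎

## C Proof of Theorem 2

### C.1 Gaussian estimates

The hazard rate $\lambda(z)=\varphi(z)/\Phi(-z)$ is convex and satisfies $\lambda(z)>\max\{z,0\}$ and $0<\lambda'<1$ [16]. It is log-concave, since $(\ln\lambda)'=\lambda-z$. Also, $\lambda(0)=\sqrt{2/\pi}$ and $h(\Phi(-z))=\lambda(z)$.

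Integrating $(-\ln\Phi(-z))'=\lambda(z)$ gives
$$\ln\frac{T_r(t)}t\le rh(t),\qquad \ln\frac t{T_{-r}(t)}\le rh(t)+\frac{r^2}2.\tag{8}$$
Integrating $(\lambda^2)'\le2\lambda$ gives, with $h(1)=0$,
$$h(st)^2\le h(s)^2+2\ln(1/t)\qquad(0<s,t\le1).\tag{9}$$
For $r>0$ and $0<\mu<1$, define
$$R_0=r\sqrt{\tfrac\pi2h(\mu)^2+26},\qquad R=r\sqrt{\tfrac\pi2h(\mu)^2+44}.$$
We call $\Phi^{-1}(t)-\Phi^{-1}(s)=\int_s^t du/I(u)$ the *Gaussian length* of $[s,t]$. The function $I$ is symmetric about $1/2$ and satisfies $I''=-1/I$.

**Lemma 5.** *Suppose $0<s<t\le1-s$ and*
$$\Theta:=\ln\frac{t(1-s)}{s(1-t)}\le r\big(h(\mu s)+h(\mu t)\big)+\frac{r^2}2.$$
*Then the Gaussian length $w$ of $[s,t]$ is at most $R_0$.*

*Proof.* Put $a=-\Phi^{-1}(s)>0$ and $b=\max\{0,-\Phi^{-1}(t)\}$. The ratio $\kappa=\Theta/w$ is the average of $\lambda(z)+\lambda(-z)$ over $[\Phi^{-1}(s),\Phi^{-1}(t)]$. This function is at least $2\lambda(0)$ and at least $|z|$. Therefore
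$$\kappa\ge\sqrt{8/\pi},\qquad\kappa\ge w/4,\qquad\kappa\ge(\sqrt2-1)(a+b).$$
To check the last bound, note that the average of $|z|$ is $(a+b)/2$ if $t\le1/2$. Otherwise $b=0$, the interval is $[-a,a']$, and the average is $(a^2+a'^2)/(2(a+a'))\ge(\sqrt2-1)a$.

Applying (8) at $1/2$ gives
$$2\ln(1/s)\le2\ln2+2\sqrt{2/\pi}\,a+a^2\le(a+1.2)^2.$$
Likewise, $2\ln(1/t)\le(b+1.2)^2$. Hence
$$2\ln\frac1{st}\le(a+b+1.2)^2+1.44\le\Big[\big(\sqrt2+1+1.2\sqrt{\pi/8}\big)^2+1.44\,\tfrac\pi8\Big]\kappa^2\le11\kappa^2.$$
Put $C^2=\frac\pi2h(\mu)^2+22$. By (9),
$$\big(h(\mu s)+h(\mu t)\big)^2\le4h(\mu)^2+22\kappa^2\le C^2\kappa^2.$$
Dividing the hypothesis by $\kappa$ gives $w\le rC+2r^2/w$. Thus $w^2\le(r^2C^2+w^2)/2+2r^2$, and so $w^2\le r^2(C^2+4)=R_0^2$. ∎

**Lemma 6.** *Suppose $[y_1,y_2]$ has Gaussian length $\eta<2$. On this interval, the chord of $T_R$ is at least $T_{(1-\eta^2/4)R}$.*

*Proof.* Let $Y\in\{y_1,y_2\}$ have mean $y=\Phi(z)\in(y_1,y_2)$. Let $a$ and $b$ be the Gaussian lengths of $[y_1,y]$ and $[y,y_2]$. The inequalities $\varphi(z+u)\le\varphi(z)e^{-zu}$ and $v/(e^v-1)\ge1-v/2$ give
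$$\frac{I(y)}{y-y_1}\ge\frac1a-\frac z2,\qquad\frac{I(y)}{y_2-y}\ge\frac1b+\frac z2.$$
Adding these and using $1/a+1/b\ge4/\eta$, we get
$$\frac{(y-y_1)(y_2-y)}{y_2-y_1}\le\frac\eta4I(y).$$
Since $I''=-1/I$, the error formula for linear interpolation yields
$$I(y)-\mathbb EI(Y)=\int_{y_1}^{y_2}\frac{(\min\{y,t\}-y_1)(y_2-\max\{y,t\})}{y_2-y_1}\,\frac{dt}{I(t)}\le\frac{\eta^2}4I(y).$$
The same estimate applies to $T_u(Y)$, because $T_u$ preserves Gaussian length. So $g(u)=\mathbb ET_u(Y)$ satisfies
$$\frac d{du}\Phi^{-1}(g(u))=\frac{\mathbb EI(T_u(Y))}{I(g(u))}\ge1-\frac{\eta^2}4.$$
Integrate over $[0,R]$. Here $g(0)=y$, and $g(R)$ is the value of the chord at $y$. ∎

### C.2 Realizing a pair of distributions with bounded coordinates

Let $P,Q$ be positive probability vectors on a finite set, ordered by decreasing $P_i/Q_i$. Their *Lorenz curve* is the polygon through the points $(Q(S),P(S))$, where $S$ runs over initial segments. Blackwell's theorem [13] states that one stochastic matrix maps $P'$ to $P$ and $Q'$ to $Q$ if and only if the curve of $(P,Q)$ is nowhere above that of $(P',Q')$.

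**Lemma 7.** *Let $0<\tau\le\min\{1/2,\mu\}$. Suppose the Lorenz curve $\Lambda$ of $(P,Q)$ satisfies $\Lambda\le T_{R_0}$, and that for all $i$,*
$$T_{-2r}(\tau)/\tau\le P_i/Q_i\le T_{2r}(\tau)/\tau.$$
*Then there is a measurable map $G$ from $\mathbb R$ to probability vectors with $\mathbb EG(Z)=P$, $\mathbb EG(Z+R)=Q$, and $G_i\le Q_i/\tau$ everywhere.*

*Proof.* Divide $[0,1]$ at $\tau,2\tau,\dots,(\lfloor1/\tau\rfloor-1)\tau$. The last cell has length $\omega$ with $\tau\le\omega\le\min\{2\tau,1-\tau\}$. Assign $z$ to the cell containing $\Phi(z-R)$.

Let $P'$ and $Q'$ be the laws of the cell when $z=Z$ and $z=Z+R$, respectively. Then $Q'$ gives each cell its length. The Lorenz curve $\Pi$ of $(P',Q')$ interpolates $T_R$ linearly on each cell. We show that $\Lambda\le\Pi$.

*First cell.* Here $\Lambda(y)\le yT_{2r}(\tau)/\tau\le\Pi(y)$, since $R\ge2r$.

*Last cell.* Write $\tau=\Phi(-a)$ and $\omega=\Phi(-b)$, so that $a\ge b$. By log-concavity and $I(\tau)\le I(\omega)$,
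$$\frac{\lambda(a+u)}{\lambda(b+u)}\le\frac{h(\tau)}{h(\omega)}\le2\qquad(u\ge0).$$
As $R\ge4r$ and $\lambda$ increases, $\int_0^R\lambda(b+u)\,du\ge\int_0^{2r}\lambda(a+u)\,du$. Equivalently, $T_{-R}(\omega)/\omega\le T_{-2r}(\tau)/\tau$. So the last slope of $\Pi$ is at most every slope of $\Lambda$. Both curves end at $(1,1)$, which gives $\Lambda\le\Pi$ on this cell.

*Middle cells.* These exist only when $\tau\le1/3$, and they lie in $[\tau,1-\tau]$. Each has Gaussian length $\eta\le1/h(\tau)$. Hence $\eta^2h(\mu)^2\le1$ and $\eta^2\le h(1/3)^{-2}<0.85$. In this range $(1-\eta^2/4)^{-2}\le1+\frac34\eta^2$, so
$$\frac{R_0^2}{(1-\eta^2/4)^2}\le r^2\Big(\tfrac\pi2h(\mu)^2+\tfrac{3\pi}8+26\cdot1.6375\Big)<R^2.$$
Lemma 6 gives $\Pi\ge T_{R_0}\ge\Lambda$.

Blackwell's theorem now supplies a map $G$ that is constant on cells and has the required means. Its value on a cell $E$ satisfies $G_iQ'(E)\le Q_i$, and $Q'(E)\ge\tau$. ∎

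### C.3 Proof of part (a)

Suppose (1) fails at radius $r$. We realize a vector with $\max_Uq\le\min_Vq$ at radius at most $r\sqrt{\frac\pi2h(\nu)^2+44}$. By Lemma 1 and (6), this proves (a).

If $\max_Up\le\min_Vp$, take $q=p$. Otherwise (4) implies $r>0$ and $0<\min_Vp<\max_Up<1$.

**Choosing the target:** Choose $\tau\in(\min_Vp,\max_Up)$ such that
$$\sum_{i\in U}(p_i-\tau)_+=\sum_{j\in V}(\tau-p_j)_+.\tag{10}$$
Let $U_0=\{i\in U:p_i>\tau\}$, $V_0=\{j\in V:p_j<\tau\}$, $W=U_0\cup V_0$, and $n=|W|$. Then $p(W)=n\tau$. Our target is $q_i=\tau$ on $W$ and $q_i=p_i$ elsewhere. It satisfies $\max_Uq\le\tau\le\min_Vq$.

If $\tau>1/2$, we construct $1-F$ in place of $F$. That is, we replace $p,q,\tau,\theta$ by one minus their values and exchange $U$ and $V$. We call this the *complemented case*. Conditions (4) and (10) are preserved, and we will not use (5). Instead, we use that $n<2m$ and that the new $\tau$ is at least $\gamma$.

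In both cases, now $\tau\le1/2$. The symbols $m,\gamma,\nu$ keep their original values. Write $m'$ for the current sum of $p$, which is $m$ or $c-m$. Put $\mu=\max\{\nu,\tau\}$.

**Reserving output slots:** We choose a number $M\ge\max\{1,n\tau\}$ and vectors $\mathbf y^0,\mathbf y^1\in[0,1]^{W^c}$, with sums $m'$ and $m'-M$, such that
$$p|_{W^c}=\Big(1-\frac{n\tau}M\Big)\mathbf y^0+\frac{n\tau}M\mathbf y^1.\tag{11}$$
Use the first of the following rules that applies.

- In the uncomplemented case with $n\tau\le\gamma m$, take $M=m$, $\mathbf y^1=0$ and $\mathbf y^0=p|_{W^c}/(1-n\tau/m)$. The entries of $\mathbf y^0$ are at most one because $p_i\le1-\gamma$.
- If $n\tau\ge1$, take $M=n\tau$ and $\mathbf y^1=p|_{W^c}$. The vector $\mathbf y^0$ is not needed.
- Otherwise take $M=1$ and sample systematically from $p$, listing $W$ first. One label of $W$ is selected with probability $n\tau$, and none is selected otherwise. Let $\mathbf y^1$ and $\mathbf y^0$ be the corresponding conditional means on $W^c$.

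In the uncomplemented case, these rules give $M\ge\nu m$.

Define probability vectors on $W\cup\{0\}$ by
$$P_i=p_i/M,\quad Q_i=\tau/M\quad(i\in W),\qquad P_0=Q_0=1-n\tau/M.$$
We omit the symbol $0$ if its mass is zero. By (4), $T_{-2r}(\tau)\le p_i\le T_{2r}(\tau)$ on $W$. So the ratio condition of Lemma 7 holds.

**Bounding the Lorenz curve:** Take real $u\in(0,|U_0|]$ and $v\in(0,|V_0|]$ with $A_u-u\tau=v\tau-B_v$. By (10), every $u$ has such a partner $v$, and conversely. Put
$$x=A_u/M,\qquad y=u\tau/M,\qquad x'=B_v/M,\qquad y'=v\tau/M.$$
Then $D:=x-y=y'-x'>0$ and $y+y'\le1$. We claim that
$$\ln\frac{A_u}{u\theta}\le rh(\mu x)+\frac{r^2}2,\qquad\ln\frac{v\theta}{B_v}\le rh(\mu x').\tag{12}$$

By (4) and (8), these inequalities hold with the arguments of $h$ replaced by $A_u/u$ and $B_v/v$. Those arguments are at least $\tau x$ and $\tau x'$. In the complemented case they are also at least $\nu x$ and $\nu x'$, because $\tau\ge\gamma$, $M\ge1$ and $u,v<2m$. In the uncomplemented case, (5) and (8) also allow the arguments $A_u/m\ge\nu x$ and $B_v/m\ge\nu x'$. Since $h$ decreases, (12) follows.

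Let $s=\min\{y,x'\}$, $\bar s=\max\{y,x'\}$ and $t=s+D$. Then $s\le\bar s\le1-t$, $x\ge t$ and $x'\ge s$. Moreover,
$$\frac{A_uv}{uB_v}=\frac{xy'}{yx'}=\frac ts\cdot\frac{\bar s+D}{\bar s}\ge\frac{t(1-s)}{s(1-t)}.$$
Adding the two inequalities in (12) therefore gives the hypothesis of Lemma 5. So $[s,s+D]$ has Gaussian length at most $R_0$.

Since $1/I$ is convex and symmetric, the Gaussian length of $[a,a+D]$ is convex in $a$ and invariant under $a\mapsto1-D-a$. As $s\le\bar s\le1-D-s$, the interval $[\bar s,\bar s+D]$ also has Gaussian length at most $R_0$. These two intervals are $[y,x]$ and $[x',y']$. Thus
$$x\le T_{R_0}(y),\qquad1-x'\le T_{R_0}(1-y').$$
The Lorenz order is $U_0$, then $0$, then $V_0$. So every interior vertex of $\Lambda$ has the form $(y,x)$ or $(1-y',1-x')$. Concavity of $T_{R_0}$ gives $\Lambda\le T_{R_0}$.

**Building the classifier:** Take $G$ from Lemma 7, with $G_0=0$ if the symbol $0$ was omitted. Set
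$$F_i=MG_i\quad(i\in W),\qquad F|_{W^c}=G_0\mathbf y^0+(1-G_0)\mathbf y^1.$$
For $i\in W$, we have $F_i\le MQ_i/\tau=1$. The other coordinates lie in $[0,1]$, and all coordinates sum to $m'$. By (11) and $P_0=Q_0$, we have $\mathbb EF(Z)=p$ and $\mathbb EF(Z+R)=q$. Since $h(\mu)\le h(\nu)$, this proves (a). ∎

### C.4 Proof of parts (b) and (c)

Both upper bounds follow from (a).

**Lower bound in (b):** Use Lemma 4 with $j=N=m$. By (7), as $\alpha\downarrow1/2$,
$$\frac{r^*(m)}{r_{\rm MG}(m)}=\frac{\beta(1)}{\beta(1/m)}\longrightarrow\frac{h(1/(2m))}{h(1/2)}=\sqrt{\tfrac\pi2}\,h\big(\tfrac1{2m}\big).$$

**Lower bound in (c):** For small $\gamma$, put
$$t=(\ln(1/\gamma))^{-1/2},\qquad m=\lceil t^2/\gamma\rceil,\qquad\zeta=(m-1)\gamma\le t^2,\qquad\alpha=\Phi(t).$$
Let $d=k=2m-1$ and $e=m$. Take $m-1$ *heavy* true labels of probability $1-\gamma$ and $m$ *light* true labels of probability $(\alpha+\zeta)/m$. Take $m$ false labels of probability $(1-\alpha)/m$, and give all other labels probability zero. The computation in Lemma 4 gives
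$$r_{\rm MG}(m)=\frac12\int_{1-\alpha}^{\alpha+\zeta}\frac{du}{u\,h(u/m)}=(1+o(1))\frac t{\sqrt{\pi\ln(1/\gamma)}}.$$

Consider an attack of radius $r\le t$ that leaves fewer than $m$ true labels. By (8) and (9), heavy labels have $1-q_i\le\gamma\exp(\sqrt2)<5\gamma$. False labels have $q_i\le T_t(1/m)=o(1)$. So the $m$ lost labels are exactly the light labels $U$, and $m$ false labels rank above them. The labels that are not heavy have total perturbed probability at most $1+5\zeta$. Hence $q(U)\le(1+5\zeta)/2$.

In one output of the base classifier, let $S$ count the light labels present and $H$ the heavy labels absent. Since $S\le1+H$, we have $\mathbb 1[S\ge1]\ge S-H$. At the clean input, this gives $\Pr(S\ge1)\ge\alpha$. By the Neyman–Pearson lemma, $q(U)\ge\Phi(t-r)$.

The two bounds on $q(U)$ force $r\ge t-O(t^2)$. Thus $r^*(m)\ge(1-o(1))t$, which proves (c). ∎

## D Proof of Theorem 3

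The upper bound follows from $r_{\rm lin}\ge r_{\rm MG}$ and Theorem 2(a). For the lower bound, take the extremal family with $N=e=m$.

Let $\mathbf y^U\in\Delta$ equal one on the $m-1$ labels of probability one, $1/m$ on $U$, and zero elsewhere. Define $\mathbf y^V$ in the same way. Then $p=\alpha\mathbf y^U+(1-\alpha)\mathbf y^V$. The vector $q=(\mathbf y^U+\mathbf y^V)/2$ has a top-$k$ set with only $m-1$ true labels.

Let $\psi:\Delta\to[0,1]$ be affine, and put $a=\psi(\mathbf y^U)$ and $b=\psi(\mathbf y^V)$. The indicator vectors of $U$ and $V$ belong to $\Delta$ and differ by $m(\mathbf y^U-\mathbf y^V)$. Hence $|a-b|\le1/m$. Inequality (3) reads
$$T_{-r}(\alpha a+(1-\alpha)b)-\frac{a+b}2\le0.$$
The left side is convex in $(a,b)$. So it suffices to check the vertices of $\{(a,b)\in[0,1]^2:|a-b|\le1/m\}$.

The inequality is immediate when $a\le b$. The remaining vertices are $(1/m,0)$ and $(1,1-1/m)$. Both satisfy it at
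$$r=\max\Big\{\Phi^{-1}\big(\tfrac\alpha m\big)-\Phi^{-1}\big(\tfrac1{2m}\big),\ \Phi^{-1}\big(\tfrac1{2m}\big)-\Phi^{-1}\big(\tfrac{1-\alpha}m\big)\Big\}.$$
Therefore $r_{\rm lin}(m)\le r$. As $\alpha\downarrow1/2$, we have $r\sim(2\alpha-1)/h(1/(2m))$, while Lemma 4 gives $r^*(m)=\Phi^{-1}(\alpha)\sim(2\alpha-1)/h(1/2)$. So the supremum of $r^*/r_{\rm lin}$ is at least $\sqrt{\pi/2}\,h(1/(2m))$. ∎
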